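# Sharp rates for Frank-Wolfe projection onto hyperbolicity cones: lower bounds for arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagano, Lourenço and Takeda project onto a hyperbolicity cone by running the Frank-Wolfe method on the dual problem, with error $O(1/\sqrt k)$ after $k$ iterations. We determine how far better step sizes can improve this exponent. We allow the next dual iterate to be any nonnegative combination of the current iterate and the current conjugate vector. For cones of degree $d\ge3$, with conjugate vectors that are extreme or are given by those authors' formula, the best exponent is exactly $\beta_d=2^{d-2}/(2^{d-1}-1)$. On one explicit instance in $\mathbb R^{d+1}$, every choice of coefficients, started from zero, leaves an error $\Omega(k^{-\beta_d})$ at every iteration. A parameter-free choice achieves $O(k^{-\beta_d})$ on every instance, with an instance-dependent constant. The original method with steps $2/(k+2)$ has the smaller worst-case exponent $\beta_{d+1}$. Finally, we give a regular cone in $\mathbb R^3$ on which, with extreme conjugate vectors and a zero start, no choice of coefficients beats the order $1/(\sqrt k\log k)$.

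## 1 Introduction

Hyperbolicity cones [11, 21] include the polyhedral cones and the linear sections of the positive semidefinite cone. Their elements have eigenvalues, but in general no formula recovers the projection onto the cone from them.

Nagano, Lourenço and Takeda [19] addressed this with a Frank-Wolfe (FW) method on a truncation of the dual cone. Each iteration needs one minimum eigenvalue and one conjugate vector. For three classical step size rules, they prove that the $k$-th primal iterate is within $O(1/\sqrt k)$ of the projection. Their proof works for all regular cones and makes no use of hyperbolicity. This suggests the following questions.

> Can the exponent $1/2$ be improved for hyperbolicity cones? What is the best exponent that any choice of step sizes can deliver?

The answer depends on the degree $d$ of the polynomial through the numbers

$$\beta_d:=\frac{2^{d-2}}{2^{d-1}-1},\qquad\text{so that}\qquad \beta_3=\tfrac23,\quad\beta_4=\tfrac47,\quad\beta_5=\tfrac8{15},\quad\dots$$

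We study *conic FW sequences*, in which the next dual iterate is an arbitrary nonnegative combination of the current iterate and the current conjugate vector. The coefficients may be chosen with full knowledge of the instance and of the number of iterations. This covers the method of [19] with every step size rule and every value of its truncation constant $c_D$.

Our contributions are as follows.

- For each $d\ge3$ we construct a projection problem of degree $d$ in $\mathbb R^{d+1}$ on which all conic FW sequences have error at least $\kappa k^{-\beta_d}$ for all $k\geq 1$, see Theorem 3.2. We assume that the conjugate vectors are those of [19] or are extreme, and that the starting point is not a positive multiple of the dual solution.
- We show that a conic FW sequence with no parameters has error $O(k^{-\beta_d})$ for every regular hyperbolicity cone of degree $d\ge3$ and every point outside it, see Theorem 4.5.
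- For $d\ge2$, we show that the method of [19] with steps $2/(k+2)$ has worst-case exponent exactly $\beta_{d+1}$, see Theorem 3.3 and Corollary 4.4.
- For each $m\ge1$ we construct a regular cone in $\mathbb R^{m+2}$ on which the error is $\Omega(1/(\sqrt k\log k))$, even if the last $m$ conjugate vectors may be reused, see Theorem 3.4. Here the start is zero and the conjugate vectors are extreme.

All rates concern a fixed instance as $k\to\infty$, and the constants may depend on the instance.

### 1.1 Related works

The lower bounds for FW methods that we know of are of two kinds. Those of Jaggi [16], Lan [17], and Grimmer and Liu [12] allow arbitrary step sizes and more general methods. However, their instances change with the number of iterations and have growing dimension.

The second kind fixes the dimension but also fixes the step size rule. Canon and Cullum [8] treat exact line search on polytopes. Halbey et al. [13] and Halbey, Roux and Pokutta [14] treat line search on Euclidean and $\ell_p$ balls. Fixing the rule matters there: on the instance of [13], suitable step sizes terminate in two iterations [13, Proposition 2]. Theorems 3.2 and 3.4 fix the instance and allow all step sizes.

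As for upper bounds, open-loop step sizes can beat the classical $O(1/k)$ objective gap on polytopes and on uniformly convex sets under growth assumptions [2, 24]. Pokutta [20] obtains $o(1/k)$ under a local sharpness condition, and shows that the gain need not be polynomial. Our upper bounds assume neither curvature nor strict complementarity. Their polyhedral ancestor is the perceptron cycling theorem [4], which is related to FW methods through herding [3].

Several ingredients are borrowed. The matrices of Section 3 adapt Sturm's example of a semidefinite system with large singularity degree [23]. Lemma 4.2 follows his derivation of error bounds by facial reduction [5]. The hyperbolicity of localizations, used in Lemma 4.1, is due to Atiyah, Bott and Gårding [1], see also [22]. Optimizing the scale of the iterate, as in Section 4.3, appears in [7, 9].

### 1.2 Outline of this work

Section 2 fixes the notation and the class of methods. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Section 5 concludes.

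## 2 Preliminaries

We use the Euclidean inner product. A closed convex cone $\mathcal K$ is *regular* if it is pointed and has nonempty interior, and $\mathcal K^*$ denotes its dual cone. We write $\mathcal S^d$ for the real symmetric $d\times d$ matrices. The letter $C$ denotes positive constants that do not depend on the iteration counter and may change between occurrences.

### 2.1 Hyperbolic polynomials and conjugate vectors

A homogeneous polynomial $p$ of degree $d\ge1$ is *hyperbolic along $e$* if $p(e)\ne0$ and the roots of $t\mapsto p(x-te)$ are real for all $x$. These roots are the *eigenvalues* of $x$, and $\lambda_{\min}(x)$ is the least one. The set $\Lambda(p,e)=\{x\mid\lambda_{\min}(x)\ge0\}$ is a closed convex cone with $e$ in its interior [11]. We call it a hyperbolicity cone of degree $d$.

For any closed convex cone $\mathcal K\neq\mathbb R^n$ with an interior point $e$, the set

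$$B:=\{s\in\mathcal K^*\mid\langle e,s\rangle=1\}$$

is compact and generates $\mathcal K^*$. We call a minimizer of $\langle x,\cdot\rangle$ over $B$ a *conjugate vector at $x$*. For $\mathcal K=\Lambda(p,e)$ we write $B=B(p,e)$, and we have

$$\lambda_{\min}(x)=\max\{t\mid x-te\in\mathcal K\}=\min_{s\in B}\langle x,s\rangle. \tag{2.1}$$

In this case, let $z=x-\lambda_{\min}(x)e$ have $r$ zero eigenvalues, and let $p^{(i)}$ be the $i$-th derivative of $p$ along $e$. The conjugate vector used in [19, Section 4.1] is

$$s=\frac{\nabla p^{(r-1)}(z)}{\langle e,\nabla p^{(r-1)}(z)\rangle}. \tag{2.2}$$

A conjugate vector is *standard* if it is given by (2.2) or is an extreme point of $B$. This is a restriction only when the minimizer is not unique.

**Lemma 2.1.** *Let $\mathcal A:\mathbb R^n\to\mathcal S^d$ be linear and injective with $\mathcal A(e)=I$, and let $p=\det\mathcal A$. Then $\Lambda(p,e)$ is regular, with dual cone $\{\mathcal A^*(Y)\mid Y\succeq0\}$. Every conjugate vector at $x$ equals $\mathcal A^*(Y)$ for some $Y$ with*

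$$Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad\mathcal A(x)Y=\lambda_{\min}(x)Y.$$

*If the vector is standard, $Y$ can be chosen with largest eigenvalue in $\{1,\frac12,\frac13,\dots\}$.*

*Proof.* The cone is $\{x\mid\mathcal A(x)\succeq0\}$, which is pointed by injectivity. The formula for its dual holds because $\mathcal A(e)\succ0$. By (2.1), $Y$ is orthogonal to $Z:=\mathcal A(x)-\lambda_{\min}(x)I\succeq0$, so $ZY=0$.

An extreme point of $B$ is the image of a rank-one $Y$. For (2.2), let $P$ be the orthogonal projector onto $\ker Z$. Then $\operatorname{adj}(Z+tI)=a\,t^{r-1}P+O(t^r)$ with $a>0$. Since $\nabla p(z+te)=\mathcal A^*(\operatorname{adj}(Z+tI))$, we may take $Y=P/r$. ∎

### 2.2 Conic Frank-Wolfe sequences

Let $x^*$ be the projection of a point $c$ onto a regular cone $\mathcal K$. By Moreau's decomposition, $y^*:=x^*-c$ lies in $\mathcal K^*$ and is orthogonal to $x^*$. Hence

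$$\tfrac12\|c+y\|^2-\tfrac12\|x^*\|^2=\tfrac12\|y-y^*\|^2+\langle x^*,y\rangle, \tag{2.3}$$

and $y^*$ solves the dual problem of minimizing $\frac12\|c+y\|^2$ over $\mathcal K^*$. If $-c\in\mathcal K^*$, then $x^*=0$.

**Definition 2.2.** A *conic FW sequence* starts at some $y_0\in\mathcal K^*$ and satisfies

$$x_k=c+y_k,\qquad y_{k+1}=\mu_ky_k+\nu_ks_k,$$

where $s_k$ is a conjugate vector at $x_k$ and $\mu_k,\nu_k\ge0$ are arbitrary.

The method of [19, Algorithm 2] is the FW method [10] for the dual problem over $\{y\in\mathcal K^*\mid\langle e,y\rangle\le c_D\}$, where $c_D>0$ is at least $\langle e,y^*\rangle$. With step sizes $\alpha_k$, it is the conic FW sequence with

$$\mu_k=1-\alpha_k,\qquad\nu_k=\begin{cases}c_D\alpha_k&\text{if }x_k\notin\mathcal K,\\0&\text{if }x_k\in\mathcal K.\end{cases} \tag{2.4}$$

The value proposed in [19, Section 4.4] is $c_D=\|e\|\|e-c\|$. The *diminishing rule* is $\alpha_k=2/(k+2)$. For this rule, the numbers $T_k:=k(k+1)/2$ satisfy

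$$(1-\alpha_k)T_{k+1}=T_k,\qquad\alpha_kT_{k+1}=k+1.$$

## 3 Lower bounds

Our examples place $y^*$ in a proper face of the dual cone. An accurate iterate must then put most of its weight on conjugate vectors close to that face. We arrange that such vectors are returned only in a narrow region, so that long steps along them cannot be undone cheaply.

### 3.1 Two families of spectrahedral cones

Fix $\ell\ge1$. For $t=(t_0,\dots,t_\ell)$ and $\zeta\in\mathbb R$, define

$$M(t)=\begin{pmatrix}0&t_0&t_1&\cdots&t_{\ell-1}\\t_0&t_1&&&\\t_1&&t_2&&\\\vdots&&&\ddots&\\t_{\ell-1}&&&&t_\ell\end{pmatrix},\qquad\widehat M(t,\zeta)=\begin{pmatrix}\zeta&t_0\mathbf e_0^\top\\t_0\mathbf e_0&M(t)\end{pmatrix}.$$

Blank entries are zero and $\mathbf e_0=(1,0,\dots,0)^\top$. The rows of $M$ are indexed by $0,\dots,\ell$, and the extra row of $\widehat M$ by $*$. Let

$$\mathcal A_1(\xi,t)=(\xi+t_0)I+M(t),\qquad\mathcal A_2(\xi,t,\zeta)=\Big(\xi+\frac{t_0-\zeta}2\Big)I+\widehat M(t,\zeta).$$

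In both cases $e$ is the unit vector of the coordinate $\xi$, and Lemma 2.1 applies. We obtain regular cones $\Lambda_1\subseteq\mathbb R^{\ell+2}$ and $\Lambda_2\subseteq\mathbb R^{\ell+3}$ of degrees $\ell+1$ and $\ell+2$.

For both maps, $\mathcal A_j^*(Y)$ has the coordinates

$$\xi=\operatorname{tr}Y,\qquad t_i=Y_{ii}+2Y_{0,i+1}\quad(1\le i<\ell),\qquad t_\ell=Y_{\ell\ell}. \tag{3.1}$$

The remaining coordinates are

$$\begin{aligned}\mathcal A_1^*:&\quad t_0=\operatorname{tr}Y+2Y_{01},\\ \mathcal A_2^*:&\quad t_0=\tfrac12\operatorname{tr}Y+2Y_{*0}+2Y_{01},\qquad\zeta=Y_{**}-\tfrac12\operatorname{tr}Y.\end{aligned} \tag{3.2}$$

We project $c_1:=(-3,-3,0,\dots,0)$ onto $\Lambda_1$ and $c_2:=-e$ onto $\Lambda_2$. We have $-c_1=\mathcal A_1^*(3\mathbf e_0\mathbf e_0^\top)$. Also $-c_2=\mathcal A_2^*(Y^\circ)$, where the nonzero entries of $Y^\circ\succeq0$ are

$$Y^\circ_{**}=Y^\circ_{00}=\tfrac12,\qquad Y^\circ_{*0}=Y^\circ_{0*}=-\tfrac14.$$

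Thus $x^*=0$ in both problems.

Consider a conic FW sequence for either problem. Write $y_0=\mathcal A_j^*(U)$ with $U\succeq0$, and $s_k=\mathcal A_j^*(Y_k)$ as in Lemma 2.1. Fix $N\ge1$ and put

$$\Pi_k=\prod_{i=k}^{N-1}\mu_i,\qquad\pi_k=\nu_k\Pi_{k+1},\qquad w_k=\Pi_kx_k.$$

Then $w_N=x_N$ and

$$w_k=\Pi_kc+\Pi_0y_0+\sum_{i<k}\pi_is_i\qquad(0\le k\le N). \tag{3.3}$$

Since $\Pi_k\ge0$, the range of $Y_k$ lies in the eigenspace of the least eigenvalue of $M$, respectively $\widehat M$, evaluated at $w_k$.

**Lemma 3.1 (Consequences of an accurate iterate).** *For each $\delta\in(0,1)$ there are $\epsilon_0,K>0$, depending only on $\ell$ and $\delta$, with the following property. Suppose that $0<\epsilon\le\epsilon_0$ and $\|x_N\|\le\epsilon$. Set*

$$\eta=5\sqrt{\ell/\delta}\;\epsilon^{2^{-\ell}},\qquad W=K\epsilon^{2-2^{-\ell}}.$$

*Call an index $k<N$ good if $(Y_k)_{ii}\le\eta^{2^i}$ for all $1\le i\le\ell$, and bad otherwise. The following items hold.*

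*(i) $\sum_{k\text{ bad}}\pi_k\le\delta$, and $\Pi_0U_{ii}\le\eta^2$ for $1\le i\le\ell$.*

*(ii) If $k$ is good and $(Y_k)_{00}\ge10^{-4}$, the coordinates of $w_k$ satisfy*

$$|t_0|+\sum_{i=0}^{\ell-1}\eta^{2^i}|t_i|\le W.$$

*Proof.* We take $\epsilon_0$ small enough that $\epsilon,\eta\le1$.

**Item (i).** Let $\bar Y=\Pi_0U+\sum_{k<N}\pi_kY_k\succeq0$, so that $\mathcal A_j^*(\bar Y)=x_N-c$. The coordinates $t_1,\dots,t_\ell$ of $c$ vanish. By (3.1), we have $\operatorname{tr}\bar Y\le4$, $\bar Y_{\ell\ell}\le\epsilon$, and

$$\bar Y_{ii}\le\epsilon+2|\bar Y_{0,i+1}|\le\epsilon+4\sqrt{\bar Y_{i+1,i+1}}\qquad(1\le i<\ell).$$

Backward induction gives

$$\bar Y_{ii}\le25\,\epsilon^{2^{i-\ell}}\le(\delta/\ell)\,\eta^{2^i}.$$

This bounds $\Pi_0U_{ii}$. It also shows that, for each $i$, the indices with $(Y_k)_{ii}>\eta^{2^i}$ have total weight at most $\delta/\ell$.

**Item (ii).** By (3.1) and (3.3), the coordinate $t_\ell$ of $w_k$ is nonnegative and nondecreasing in $k$. Hence $0\le t_\ell\le\epsilon$.

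Write $Y=Y_k$ and let $v$ be column $0$ of $Y$ divided by $Y_{00}$. Then $v$ is an eigenvector with

$$v_0=1,\qquad|v_*|\le100,\qquad|v_i|\le100\,\eta^{2^{i-1}}\quad(1\le i\le\ell).$$

For $\Lambda_1$ we read $v_*=0$. If $\lambda$ is its eigenvalue, then

$$\lambda=t_0v_*+\sum_{i=1}^\ell t_{i-1}v_i,\qquad t_{i-1}=v_i(\lambda-t_i)\quad(1\le i\le\ell).$$

Put $a_i=\eta^{2^i}|t_i|$ and $a=\max_{0\le i\le\ell}a_i$. The first equation gives $|\lambda|\le100(\ell+1)a/\eta$. The others then give

$$a_{i-1}\le100a_i+100\eta^2|\lambda|\le100a_i+10^4(\ell+1)\eta a.$$

Therefore $a\le100^\ell a_\ell+C\eta a$, where $C$ depends only on $\ell$. For small $\epsilon_0$ we get $a\le2\cdot100^\ell\eta^{2^\ell}\epsilon$. The quantity in (ii) is at most $(\ell+1)a/\eta$, which has the required order. ∎

### 3.2 Arbitrary step sizes

We can now prove the main lower bound.

**Theorem 3.2 (No choice of step sizes beats $\beta_d$).** *Let $d\ge3$ and $\ell=d-2$. Consider the projection of $c_2$ onto the cone $\Lambda_2\subseteq\mathbb R^{d+1}$ of degree $d$. Let $y_0\in\Lambda_2^*$ not be a positive multiple of $y^*=e$; for example, $y_0=0$. There is $\kappa>0$, depending only on $d$ and $y_0$, such that every conic FW sequence from $y_0$ with standard conjugate vectors satisfies*

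$$\|x_N-x^*\|\ge\kappa N^{-\beta_d}\qquad\text{for all }N\ge1.$$

*Proof.* For $w=(\xi,t,\zeta)$ define

$$\Theta(w)=\max\{4t_0+|\zeta|,\ |t_0|\},\qquad[w]=\max\{|t_0|,|\zeta|\}.$$

The function $\Theta$ is sublinear and does not depend on $\xi$. It satisfies $[w]/5\le\Theta(w)\le5[w]$. By (3.3), $\Theta(w_{k+1})=\Theta(w_k+\pi_ks_k)$.

Choose $C_0\ge50$ with

$$\operatorname{tr}U\le C_0\Big(\Theta(y_0)+\sum_{i=1}^\ell U_{ii}\Big). \tag{3.4}$$

This is possible: if the bracket vanishes, then $y_0=(\operatorname{tr}U)e$, so $\operatorname{tr}U=0$ by assumption.

Let $\delta=1/(50C_0)$ and suppose that $\|x_N\|\le\epsilon$ with $0<\epsilon\le\epsilon_0$. We use Lemma 3.1, and decrease $\epsilon_0$ when needed in a way that depends only on $\ell$ and $C_0$. We claim that

$$\Theta(w_{k+1})\ge\Theta(w_k)+\frac{\pi_k}{50}-160W\qquad\text{for every good }k. \tag{3.5}$$

Write $Y=Y_k$ and $w_k=(\xi,t,\zeta)$. Let $\lambda$ be the least eigenvalue of $\widehat M=\widehat M(t,\zeta)$, so that $\widehat MY=\lambda Y=Y\widehat M$.

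**Case (a): $[w_k]\le16W$.** All entries of $Y$ outside the block indexed by $\{*,0\}$ are at most $\eta$ in absolute value. By (3.2) and $\operatorname{tr}Y=1$,

$$|Y_{**}-\tfrac12|\le[s_k],\qquad|Y_{00}-\tfrac12|\le[s_k]+\ell\eta^2,\qquad|Y_{*0}+\tfrac14|\le\tfrac12[s_k]+\eta.$$

Hence $\|Y-Y^\circ\|_{\rm op}\le\frac32[s_k]+C\eta$.

The largest eigenvalue of $Y^\circ$ is $3/4$. That of $Y$ is $1$ or at most $1/2$, by Lemma 2.1. So $\|Y-Y^\circ\|_{\rm op}\ge1/4$, and $[s_k]\ge1/10$ for small $\epsilon_0$. Thus

$$\Theta(w_{k+1})\ge\pi_k\Theta(s_k)-\Theta(-w_k)\ge\pi_k/50-80W.$$

Since $\Theta(w_k)\le80W$, we obtain (3.5).

**Case (b): $[w_k]>16W$.** We first show that

$$|t_0|\le|\zeta|/5\qquad\text{and}\qquad|Y_{*0}|\le1/16. \tag{3.6}$$

Suppose that $Y_{00}\ge10^{-4}$. Lemma 3.1(ii) gives $|t_0|\le W$, so $|\zeta|>16W$. The $(*,0)$ entry of $\widehat MY=Y\widehat M$ reads

$$\zeta Y_{*0}=t_0(Y_{**}-Y_{00})+\sum_{i=1}^\ell Y_{*i}t_{i-1}.$$

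As $|Y_{*i}|\le\eta^{2^{i-1}}$, the same lemma gives $|\zeta Y_{*0}|\le W$. This proves (3.6).

Suppose instead that $Y_{00}<10^{-4}$. Then $|Y_{*0}|\le1/100$, and $Y_{**}\ge1/2$ for small $\epsilon_0$. The $(*,*)$ entry of $\widehat MY=\lambda Y$ gives $|\zeta-\lambda|\le|t_0|/50$. The leading $2\times2$ minor of $\widehat M-\lambda I\succeq0$ yields

$$t_0^2\le(\zeta-\lambda)(-\lambda)\le\frac{|t_0|}{50}\Big(|\zeta|+\frac{|t_0|}{50}\Big).$$

Again (3.6) follows.

By (3.6), $\Theta(w_k)=4t_0+|\zeta|$. By (3.2), if $\eta\le1/16$, the coordinate $t_0$ of $s_k$ is at least $1/4$. Its coordinate $\zeta$ lies in $[-\frac12,\frac12]$. Therefore $\Theta(w_{k+1})\ge\Theta(w_k)+\pi_k/2$, which completes the proof of (3.5).

For every $k$ we have $[s_k]\le5/2$, so a bad step decreases $\Theta$ by at most $13\pi_k$. Let $G=\sum_{k\text{ good}}\pi_k$. Summing over $k<N$ gives

$$5\epsilon\ge\Theta(w_N)\ge\Theta(w_0)+G/50-13\delta-160NW.$$

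The coordinate $\xi$ of $y_N$ is at least $1-\epsilon$. By (3.4) and Lemma 3.1(i),

$$1-\epsilon\le\Pi_0\operatorname{tr}U+G+\delta\le C_0\big(\Theta(w_0)+G/50+\ell\eta^2\big)+\delta.$$

For small $\epsilon_0$, these two inequalities give $160NW\ge1/(2C_0)$.

Now $W=K\epsilon^{1/\beta_d}$, and $\epsilon$ was any positive number in $[\|x_N\|,\epsilon_0]$. Hence

$$\|x_N\|\ge\min\{\epsilon_0,\ (320C_0KN)^{-\beta_d}\}.\qquad∎$$

### 3.3 The diminishing step size rule

Under the diminishing rule, the method of [19] is already slow on the smaller cone $\Lambda_1$.

**Theorem 3.3.** *Let $d\ge2$ and $\ell=d-1$. Apply (2.4) with the diminishing rule to the projection of $c_1$ onto the cone $\Lambda_1\subseteq\mathbb R^{d+1}$ of degree $d$, with $c_D=\|e\|\|e-c_1\|=5$. There are $\kappa>0$ and $N_0$ such that, for every starting point and every choice of conjugate vectors,*

$$\|x_N-x^*\|\ge\kappa N^{-\beta_{d+1}}\qquad\text{for all }N\ge N_0.$$

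*Proof.* Here $\Pi_k=T_k/T_N$. The numbers $\omega_k:=\Pi_{k+1}-\Pi_k=(k+1)/T_N$, for $k<N$, increase and sum to one. Each $\pi_k$ is either $0$ or $5\omega_k$.

Suppose that $\|x_N\|\le\epsilon$ with $\epsilon>0$ small, and apply Lemma 3.1 with $\delta=1/100$. Let $J$ be the set of good indices with $\pi_k>0$. The coordinate $\xi$ of $y_N$ is at least $3-\epsilon$, so

$$\sum_{k\in J}\omega_k\ge(3-\epsilon-\delta)/5\ge0.59.$$

For large $N$, there is $k\ge N/10$ with $k,k+1\in J$. Otherwise each $k\in J\cap[N/10,N-2]$ would be followed by a heavier index outside $J$. This would give

$$\sum_{k\in J}\omega_k\le\sum_{k<N/10}\omega_k+\tfrac12+\omega_{N-1}=0.51+O(1/N).$$

For small $\epsilon$, every good index has $Y_{00}\ge1/2$ and $|Y_{01}|\le1/10$. So the coordinates $t_0$ of $w_k$ and $w_{k+1}$ both lie in $[-W,W]$. By (3.2) and (3.3), they differ by

$$\omega_k\big(5(1+2(Y_k)_{01})-3\big)\ge\omega_k\ge\frac1{5N}.$$

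Hence $10NW\ge1$. Since $W=K\epsilon^{1/\beta_{d+1}}$, we conclude as before. ∎

### 3.4 General regular cones

Without hyperbolicity, a single instance rules out every exponent above $1/2$. This remains true for methods that reuse a bounded number of recent conjugate vectors. A sequence *with memory $m$* is defined as in Definition 2.2, except that

$$y_{k+1}=\mu_ky_k+\sum_{\max(0,k-m+1)\le j\le k}\nu_{kj}s_j,\qquad\mu_k,\nu_{kj}\ge0.$$

**Theorem 3.4.** *For each $m\ge1$ there are a regular cone $\mathcal K\subseteq\mathbb R^{m+2}$, an interior point $e$, a point $c$ and a constant $\kappa>0$ with the following property. Every sequence with memory $m$ that starts at $y_0=0$ and uses extreme points of $B$ as conjugate vectors satisfies*

$$\|x_N-x^*\|\ge\frac{\kappa}{\sqrt N\log N}\qquad\text{for all }N\ge2.$$

*Proof.* Let $\varphi(r)=\exp(-1/r)$, with $\varphi(0)=0$. Both $\varphi$ and $\varphi'=\varphi\log^2\varphi$ increase on $(0,\frac12]$. Let $u_0,\dots,u_m\in\mathbb R^m$ be unit vectors with $\langle u_i,u_j\rangle=-1/m$ for $i\ne j$. Define

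$$B=\operatorname{conv}\{(1,\,u_i+v,\,\varphi(\|v\|))\mid0\le i\le m,\ \|v\|\le\tfrac12\}.$$

Let $\mathcal K$ be the dual of the cone generated by $B$, and let $e=(1,0,0)$ and $c=-e$. The set $B$ is compact and spans $\mathbb R^{m+2}$. So $\mathcal K$ is regular, $e$ is interior, and $B$ is the associated slice of $\mathcal K^*$. Since $\sum_iu_i=0$, we have $e\in B$ and $x^*=0$.

Suppose that $\|x_N\|\le\epsilon$, with $\epsilon>0$ small in terms of $m$. With $\Pi_k$ as before, write $\Pi_ky_k=(\xi_k,z_k,t_k)$ and $\pi_{kj}=\Pi_{k+1}\nu_{kj}$. Then

$$\Pi_{k+1}y_{k+1}-\Pi_ky_k=\sum_j\pi_{kj}s_j.$$

The weights $\pi_{kj}$ sum to at least $1-\epsilon$, and $0\le t_k\le t_N\le\epsilon$.

Being extreme, $s_j$ has the form $(1,u_{i(j)}+v_j,\varphi(\|v_j\|))$. Put $\delta=1/(20m)$ and call $j<N$ good if $\varphi(\|v_j\|)\le\epsilon/\delta$. The total weight on the other vectors is at most $\delta$.

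For good $j$ and small $\epsilon$, we have $\|v_j\|<1/(2m)$. Thus $v_j$ is an interior minimizer of $\langle z_j,v\rangle+t_j\varphi(\|v\|)$ over the ball of radius $1/2$. The first-order condition gives

$$\|z_j\|=t_j\varphi'(\|v_j\|)\le W:=\frac{\epsilon^2}{\delta}\log^2\frac\delta\epsilon.$$

Cut the time interval at $0$, at $N$ and at all good indices. Let $j<j'$ be consecutive cut points. The good vectors used in steps $j,\dots,j'-1$ have indices in $(j-m,j]$. They involve at most $m$ of the vectors $u_i$, so some $u\in\{u_0,\dots,u_m\}$ is absent.

The middle component of each of these good vectors has inner product at least $1/(2m)$ with $-u$. For every other vector, this inner product is at least $-3/2$. If $G$ and $G'$ are the weights placed in these steps on good and on other vectors, then

$$\frac G{2m}-\frac32G'\le\|z_j\|+\|z_{j'}\|.$$

We have $z_0=0$ and $\|z_N\|\le\epsilon$. Summing over the at most $N$ intervals gives

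$$\frac{1-\epsilon-\delta}{2m}-\frac32\delta\le2NW+\epsilon.$$

For small $\epsilon$, this bounds $N\epsilon^2\log^2(1/\epsilon)$ below by a positive constant depending only on $m$. If $\kappa$ is small enough, $\epsilon=\kappa/(\sqrt N\log N)$ violates that bound for every $N\ge2$. ∎

**Remark.** For $m=1$ the set $B$ is planar, and each of its extreme points is a conjugate vector at $x_0=-e$. Hence the theorem covers the classical FW method for minimizing $\|y-e\|^2$ over $B$, started at an extreme point and using extreme points. Its objective gap is $\Omega(1/(k\log^2k))$ for all step sizes in $[0,1]$.

## 4 Matching upper bounds

### 4.1 Faces of dual slices

A *dual slice of degree $d$* is a convex set affinely isomorphic to $B(p,e)$ for some hyperbolic polynomial $p$ of degree $d$. The cone $\Lambda(p,e)$ need not be pointed. A dual slice of degree one is a single point.

**Lemma 4.1.** *Let $B$ be a dual slice of degree $d$. Let $\psi$ be an affine function that is not constant on $B$ and has minimum $0$ there. Then $F=\{s\in B\mid\psi(s)=0\}$ is a dual slice of degree less than $d$, and*

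$$\operatorname{dist}(s,F)^2\le C\psi(s)\qquad\text{for all }s\in B.$$

*Proof.* See Appendix A. ∎

Let $B$ be a dual slice of degree $d$. Let $q$ be a convex quadratic function with Hessian $L^*L$, and let $\bar y$ minimize $q$ over $B$. Define

$$\gamma(y)=\langle\nabla q(\bar y),y-\bar y\rangle,\qquad\theta(y)=L(y-\bar y).$$

Then $\gamma\ge0$ on $B$, and

$$\Delta(y):=q(y)-q(\bar y)=\gamma(y)+\tfrac12\|\theta(y)\|^2.$$

We now perform facial reduction, starting from $F_0=\{s\in B\mid\gamma(s)=0\}$. If $0$ is not in the relative interior of $\theta(F_{j-1})$, some function $\psi_j=\langle h_j,\theta(\cdot)\rangle$ is nonnegative and not identically zero on $F_{j-1}$. Let $F_j\ni\bar y$ be its zero set in $F_{j-1}$.

By Lemma 4.1 the degree drops at each step. So the process ends at a face $F_\ell$ such that $\theta(F_\ell)$ contains a ball of some radius $\rho>0$ about $0$ in $V:=\operatorname{span}\theta(F_\ell)$. If $V\neq\{0\}$, then $F_\ell$ has degree at least two. Therefore

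$$\ell\le d-1,\qquad\text{and}\qquad\ell\le d-2\ \text{ if }V\ne\{0\}. \tag{4.1}$$

**Lemma 4.2 (An averaged error bound).** *There is $C$ such that every convex combination $y=\sum_i\pi_is_i$ of points of $B$ satisfies*

$$\sum_i\pi_i\operatorname{dist}(s_i,F_\ell)^2\le C\Delta(y)^{2^{-\ell}}.$$

*Proof.* Put $D_j=\sum_i\pi_i\operatorname{dist}(s_i,F_j)^2$. We have $D_0\le C\gamma(y)\le C\Delta(y)$, by Lemma 4.1 or because $F_0=B$.

For $j\ge1$, let $\hat s_i$ be the projection of $s_i$ onto $F_{j-1}$. By Lemma 4.1 and the Cauchy-Schwarz inequality,

$$D_j\le2D_{j-1}+C\sum_i\pi_i\psi_j(\hat s_i)\le2D_{j-1}+C|\psi_j(y)|+C\sqrt{D_{j-1}}.$$

Since $|\psi_j(y)|\le C\sqrt{\Delta(y)}$ and $\Delta$ is bounded on $B$, induction gives $D_j\le C\Delta(y)^{2^{-j}}$. ∎

### 4.2 The FW method over a dual slice

The next result allows small errors in the gradient, which we need in Section 4.3.

**Theorem 4.3.** *Let $B$ be a dual slice of degree $d\ge3$, let $q$ be a convex quadratic function, and let $\alpha_k=2/(k+2)$. Suppose that $y_k\in B$ and that, for all large $k$,*

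$$y_{k+1}=(1-\alpha_k)y_k+\alpha_ks_k,\qquad s_k\in\operatorname*{arg\,min}_{s\in B}\langle\nabla q(y_k)+r_k,s\rangle.$$

*Put $\Delta_k=q(y_k)-\min_Bq$. If $\Delta_k=O(1/k)$ and $\|r_k\|=O(\Delta_k)$, then $\Delta_k=O(k^{-2\beta_d})$.*

*Proof.* Let the hypotheses hold for $k\ge k_0\ge1$. All sums below are restricted to $k\ge k_0$. Define

$$S_k=T_k\theta(y_k),\qquad g_k=\theta(s_k),\qquad\gamma_k=\tfrac{k+1}3\gamma(s_k),\qquad\delta_k=\operatorname{dist}(s_k,F_\ell).$$

Then $S_{k+1}=S_k+(k+1)g_k$. The numbers $\varepsilon_k:=k\|r_k\|$ are bounded.

We multiply the optimality condition for $s_k$ by $\alpha_kT_k\in[\frac{k+1}3,k]$ and obtain

$$\gamma_k+\alpha_k\langle S_k,g_k-\theta(s)\rangle\le\varepsilon_k\|s_k-s\|\qquad\text{for all }s\in F_\ell. \tag{4.2}$$

**Step 1: two energies.** Let $P$ be the orthogonal projector onto $V^\perp$ and put

$$\Phi_k=\frac{\|S_k\|^2}{2T_k},\qquad\Psi_k=\frac{\|PS_k\|^2}{2T_k},\qquad\sigma_k=\alpha_k\|(I-P)S_k\|.$$

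Expanding the squares gives

$$\Phi_{k+1}\le\Phi_k+\alpha_k\langle S_k,g_k\rangle+\|g_k\|^2,\qquad\Psi_{k+1}\le\Psi_k+\alpha_k\langle PS_k,g_k\rangle+\|Pg_k\|^2.$$

First apply (4.2) to a point $s\in F_\ell$ with $\alpha_k\langle S_k,\theta(s)\rangle=-\rho\sigma_k$. For some constant $C_1$,

$$\Phi_{k+1}+\gamma_k\le\Phi_k-\rho\sigma_k+C_1. \tag{4.3}$$

Next apply it to the point $s\in F_\ell$ nearest to $s_k$. Then $P\theta(s)=0$ and $\|g_k-\theta(s)\|\le C\delta_k$. Hence $\|Pg_k\|\le C\delta_k$ and

$$\alpha_k\langle PS_k,g_k\rangle=\alpha_k\langle PS_k,g_k-\theta(s)\rangle\le-\gamma_k+\varepsilon_k\delta_k+C\sigma_k\delta_k.$$

It follows that

$$\Psi_{k+1}+\gamma_k\le\Psi_k+C(\varepsilon_k+\sigma_k+\delta_k)\delta_k. \tag{4.4}$$

Finally, let $g=\max_B\|\theta\|$. Since $\|(I-P)S_{k+1}\|\le(k+1)(\sigma_k+g)$, we have

$$0\le\Phi_{k+1}-\Psi_{k+1}\le(\sigma_k+g)^2. \tag{4.5}$$

**Step 2: combining the energies.** Let $R=(C_1/\rho+g)^2$ and $Q_k=\max\{\Psi_k,\Phi_k-R\}$. We claim that

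$$Q_{k+1}+\gamma_k\le Q_k+C\delta_k. \tag{4.6}$$

There are three cases.

- If $\rho\sigma_k\le C_1$, then $Q_{k+1}=\Psi_{k+1}$ by (4.5), and (4.4) applies.
- If $C_1<\rho\sigma_k\le C_1+R$, then (4.4) bounds the first term of $Q_{k+1}$ and (4.3) bounds the second.
- If $\rho\sigma_k>C_1+R$, then $Q_{k+1}+\gamma_k\le\Phi_{k+1}+\gamma_k\le\Phi_k-R\le Q_k$.

Let $E_N=T_N\Delta_N$. Then

$$E_N=\Phi_N+T_{k_0}\gamma(y_{k_0})+3\sum_{k<N}\gamma_k.$$

If $V\ne\{0\}$, we sum (4.6) and set $\chi=1$. If $V=\{0\}$, then $\Psi_k=\Phi_k$ and $\sigma_k=0$. In that case we sum (4.4), use $\varepsilon_k\le CE_k/k$, and set $\chi=2$. In both cases,

$$E_N\le CH_N+C\sum_{k<N}\frac{\delta_k}kE_k,\qquad\text{where }H_N:=1+\sum_{k<N}\delta_k^\chi. \tag{4.7}$$

**Step 3: solving the recursion.** For $N\ge2k_0$, the point $y_N$ is a convex combination of points of $B$ in which each $s_k$ with $N/2\le k<N$ has weight at least $1/N$. By Lemma 4.2 and the Cauchy-Schwarz inequality,

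$$\sum_{N/2\le k<N}\delta_k^2\le CN\Delta_N^{2^{-\ell}},\qquad\sum_{N/2\le k<N}\delta_k\le CN\Delta_N^{2^{-\ell-1}}. \tag{4.8}$$

Since $\Delta_N=O(1/N)$, summing over dyadic blocks shows that $\sum_k\delta_k/k<\infty$. As $H_N$ is nondecreasing, the discrete Grönwall inequality applied to (4.7) gives $E_N\le CH_N$. That is, $\Delta_N\le CH_N/N^2$.

Let $\vartheta=2^{1-d}\le1/4$. By (4.1) and (4.8), for either value of $\chi$ and all large powers of two $N$,

$$H_N-H_{N/2}\le CN\Delta_N^\vartheta\le CN^{1-2\vartheta}H_N^\vartheta.$$

We sum over $N,N/2,N/4,\dots$, using $1-2\vartheta>0$ and the monotonicity of $H$. This gives $H_N\le CN^{1-2\vartheta}H_N^\vartheta$, so

$$H_N\le CN^{(1-2\vartheta)/(1-\vartheta)}.$$

By monotonicity this bound extends to all $N$. Hence $\Delta_N\le CN^{-1/(1-\vartheta)}=CN^{-2\beta_d}$. ∎

**Corollary 4.4 (The exponent of the original method).** *For the projection of any point onto a regular hyperbolicity cone of degree $d\ge2$, the method (2.4) with the diminishing rule satisfies $\|x_k-x^*\|=O(k^{-\beta_{d+1}})$. No larger exponent is valid for all such problems.*

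*Proof.* The polynomial $\hat p(x,t)=t\,p(x)$ is hyperbolic along $(e,1)$, with cone $\Lambda(p,e)\times\mathbb R_+$. The map $y\mapsto(y/c_D,\,1-\langle e,y\rangle/c_D)$ identifies the truncated dual cone with $B(\hat p,(e,1))$, a dual slice of degree $d+1$.

We apply Theorem 4.3 with $q(y)=\frac12\|c+y\|^2$ and $r_k=0$. The hypothesis $\Delta_k=O(1/k)$ is the classical FW bound for a smooth convex function on a compact convex set [16, Theorem 1]. By (2.3), $\|x_k-x^*\|^2\le2\Delta_k$. Sharpness is Theorem 3.3. ∎

### 4.3 A method with the optimal exponent

Truncating the dual cone raises the degree by one. To avoid this, we take FW steps in $B$ and compute the best scale exactly.

> **Algorithm 1** (Rescaled dual FW method, for $c\notin\Lambda(p,e)$)
>
> 1. Set $y_0=0$, and let $b_1=s_0$ be a conjugate vector at $c$.
> 2. For $k=1,2,\dots$:
>    - Set $y_k=-\dfrac{\langle c,b_k\rangle}{\|b_k\|^2}\,b_k$ and $x_k=c+y_k$.
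>    - Let $s_k$ be a conjugate vector at $x_k$.
>    - Set $b'=(1-\alpha_k)b_k+\alpha_ks_k$, where $\alpha_k=2/(k+2)$.
>    - Set $b_{k+1}=b'$ if $\langle c,b'\rangle<0$, and $b_{k+1}=b_k$ otherwise.

We have $\langle c,b_1\rangle=\lambda_{\min}(c)<0$. So $y_k$ is a positive multiple of $b_k$ for all $k\ge1$, and Algorithm 1 generates a conic FW sequence.

**Theorem 4.5 (Optimal rate of convergence).** *Let $\Lambda(p,e)$ be a regular hyperbolicity cone of degree $d\ge3$, and let $c\notin\Lambda(p,e)$. For every choice of conjugate vectors, Algorithm 1 satisfies*

$$\|x_k-x^*\|=O(k^{-\beta_d}).$$

*Proof.* Since $y^*\ne0$, we may write $y^*=\tau b^*$ with $\tau>0$ and $b^*\in B$.

**Step 1: a preliminary rate.** The function $f(b)=-\langle c,b\rangle/\|b\|$ is smooth near $B$. As $-c=y^*-x^*$, its maximum over $B$ is $f(b^*)=\|y^*\|$. Put $\epsilon_k=\|y^*\|-f(b_k)\in[0,\|y^*\|)$. We have

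$$\|y_k\|=f(b_k),\qquad\langle x_k,b_k\rangle=0,\qquad\nabla f(b_k)=-x_k/\|b_k\|.$$

Moreover,

$$-\langle x_k,s_k\rangle\ge-\langle c+y_k,b^*\rangle\ge\|b^*\|\epsilon_k.$$

Hence the trial point $b'$ satisfies

$$\|y^*\|-f(b')\le\Big(1-\alpha_k\frac{\|b^*\|}{\|b_k\|}\Big)\epsilon_k+C\alpha_k^2. \tag{4.9}$$

The ratio $\|b^*\|/\|b_k\|$ lies between two positive constants. For large $k$ the right-hand side of (4.9) is therefore less than $\|y^*\|$, and $b_{k+1}=b'$. Since $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, it follows that $\epsilon_k\to0$.

We have $\|x_k\|^2=\|c\|^2-f(b_k)^2$ and $\|x^*\|^2=\|c\|^2-\|y^*\|^2$. So (2.3) gives

$$\tfrac12\|y_k-y^*\|^2+\langle x^*,y_k\rangle\le\|y^*\|\epsilon_k. \tag{4.10}$$

Thus $y_k\to y^*$ and $b_k\to b^*$. The ratio in (4.9) is eventually at least $3/4$, and induction gives $\epsilon_k=O(1/k)$.

**Step 2: reduction to a quadratic.** Let $P$ be the orthogonal projector onto $\{b^*\}^\perp$, and let

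$$q(b)=\langle x^*,b\rangle+\tfrac\tau2\|Pb\|^2.$$

Both terms are nonnegative on $B$ and vanish at $b^*$. We have $y_k=\langle e,y_k\rangle b_k$, $\langle e,y_k\rangle\to\tau$, and $\|Py_k\|\le\|y_k-y^*\|$. By (4.10), $q(b_k)=O(1/k)$.

Write $b_k=a_kb^*+Pb_k$. Taking the inner product with $e$ gives $a_k=1+O(\|Pb_k\|)$. Therefore

$$-\frac{\langle c,b_k\rangle}{\|b_k\|^2}=\frac{\tau a_k\|b^*\|^2-\langle x^*,b_k\rangle}{a_k^2\|b^*\|^2+\|Pb_k\|^2}=\frac\tau{a_k}+O(q(b_k)).$$

Multiplying by $b_k$ gives $y_k=y^*+\tau Pb_k+O(q(b_k))$, that is,

$$x_k=x^*+\tau Pb_k+O(q(b_k))=\nabla q(b_k)+O(q(b_k)). \tag{4.11}$$

So the sequence $(b_k)$ satisfies the hypotheses of Theorem 4.3 on $B(p,e)$, and $q(b_k)=O(k^{-2\beta_d})$. By (4.11), $\|x_k-x^*\|=O(\sqrt{q(b_k)})$. ∎

### 4.4 Limitations and further discussion

Some condition on the conjugate vectors is necessary in Theorems 3.2 and 3.4. At $x_0=-e$ every point of $B$ is a conjugate vector, including the dual solution itself.

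Some restriction on the method is necessary as well. Conjugate vectors provide a separation oracle, so the ellipsoid method converges geometrically in fixed dimension. Our lower bounds also do not cover away steps, fully corrective steps or extrapolated query points; see [6] for such variants.

The hard instances are degenerate, since their projection is the apex of the cone. For $d\ge4$ this is forced in Theorem 3.2. If $x^*\ne0$, the face $F_0$ associated with the quadratic in Theorem 4.5 has degree at most $d-1$. The same proof then gives the better exponent $\beta_{d-1}$.

## 5 Conclusion

For regular hyperbolicity cones of degree $d\ge3$, the best convergence exponent of conic FW sequences with standard conjugate vectors is $\beta_d$. The method of [19] with the diminishing rule has exponent $\beta_{d+1}$, and optimizing the scale of the dual iterate closes the difference. The exponent $1/2$ can thus be improved in every degree, but only by

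$$\beta_d-\tfrac12=\frac1{2^d-2}.$$

For general regular cones it cannot be improved, even in $\mathbb R^3$. A larger gain must therefore come from a different update. It remains open whether away steps, as suggested in [19], give an exponent that stays away from $1/2$ as the degree grows.

## A Proof of Lemma 4.1

We may assume that $B=B(p,e)$ and $p(e)=1$. Since $\langle e,\cdot\rangle=1$ on $B$, we can write $\psi=\langle z,\cdot\rangle$ there. By (2.1), applied to $z$ and $-z$, the least eigenvalue of $z$ is zero and the largest is positive. Let $r\in\{1,\dots,d-1\}$ be the number of zero eigenvalues, and let $a$ be the least positive one.

We use the Helton-Vinnikov theorem [15] in the form given in [18]. It implies that for every vector $h$ there are $Z,H\in\mathcal S^d$ with

$$p(te+uz+vh)=\det(tI+uZ+vH)\qquad\text{for all }t,u,v\in\mathbb R.$$

The matrices $Z$ and $H$ have the same eigenvalues as $z$ and $h$. By (2.1), $\|H\|_{\rm op}\le\|h\|\max_B\|s\|$. After an orthogonal change of basis, $Z=\operatorname{diag}(0_r,Z_2)$ with $Z_2\succeq aI$. Let $H_{11}$ be the leading $r\times r$ block of $H$.

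Let $p_z$ be the homogeneous part of degree $r$ of the polynomial $h\mapsto p(z+h)$. Expanding $\det(Z+\epsilon(H-tI))$ in $\epsilon$ gives

$$p_z(h-te)=\det Z_2\cdot\det(H_{11}-tI).$$

Thus $p_z$ is hyperbolic along $e$, and the least eigenvalue of $h$ with respect to $p_z$ is $\nu(h):=\lambda_{\min}(H_{11})$.

For a unit vector $w=(w_1,w_2)\in\mathbb R^r\times\mathbb R^{d-r}$,

$$w^\top(Z+H)w\ge\nu(h)+a\|w_2\|^2-4\|H\|_{\rm op}\|w_2\|\ge\nu(h)-4\|H\|_{\rm op}^2/a.$$

Taking $w_2=0$ shows that $\lambda_{\min}(Z+H)\le\nu(h)$. So there is $K>0$, independent of $h$, with

$$\nu(h)-K\|h\|^2\le\lambda_{\min}(z+h)\le\nu(h). \tag{A.1}$$

Hence $\nu$ is the directional derivative of $\lambda_{\min}$ at $z$. By (2.1), this derivative also equals $\min_{s\in F}\langle h,s\rangle$. The compact convex sets $F$ and $B(p_z,e)$ therefore have the same support function. So they coincide, and $F$ is a dual slice of degree $r<d$.

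Finally, let $s\in B$, let $\hat s$ be its projection onto $F$, and put $h=(\hat s-s)/(2K)$. Then $\hat s$ minimizes $\langle h,\cdot\rangle$ over $F$, so $\nu(h)=\langle h,\hat s\rangle$. By (2.1) and (A.1),

$$\psi(s)=\langle z+h,s\rangle-\langle h,s\rangle\ge\langle h,\hat s-s\rangle-K\|h\|^2=\frac{\|s-\hat s\|^2}{4K}.\qquad∎$$
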